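# A SHORT PROOF OF CONSISTENCY FOR JOINT LATENT DENOISING AND MECHANISM ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Errors in a learned representation perturb both the inputs and the responses from which temporal mechanisms are estimated. Anonymous (2026) bounded the effect of these errors by a conditional Wasserstein distance and deduced consistency of the estimated mechanisms and their sparse graphs. That proof builds a global coupling by selecting transport plans measurably in the auxiliary variable. We give a proof that needs neither measurable selection nor optimal plans. Its only transport estimate consists of two applications of Minkowski's inequality, and it covers transition risks and mechanism strengths together. We also compare risks on the square-root scale, where the quadratic denoising term cancels. Under the original assumptions, this proves the full consistency theorem with a smaller error bound, whose denoising coefficient is optimal.

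## 1 INTRODUCTION

Temporal causal representation learning aims to recover latent states together with the graph that links them across time. Sparsity of this graph can make the representation identifiable (Lachapelle et al., 2022). In practice, transitions are fitted to encoded states, and these differ from the true states even after denoising. A guarantee must therefore carry representation error through to the fitted functions, their derivatives, and the estimated graph.

Anonymous (2026) gives such a guarantee for Latent Denoising with Mechanism Sparsity (LDMS). The main result of that paper, its Theorem 2, bounds the errors of the mechanisms, their gradients, and the edge strengths. Representation error is measured by a Wasserstein distance between laws conditioned on an auxiliary input $A=a$, averaged over $a$. The proof turns this average into the cost of a single coupling. Since $A$ is continuous, this requires choosing uncountably many optimal or nearly optimal plans in a measurable way. The existence of such a choice is true, but it is invoked without proof and is the one non-elementary ingredient of the argument.

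This construction can be omitted. For fixed $a$, the quantities to be compared are $L^2$ norms, which depend only on the two marginals. We can therefore take the infimum over couplings *before* integrating in $a$. What remains is an inequality between scalar functions of $a$, and nothing has to be selected.

We make three contributions. First, we replace the coupling construction and the two stability arguments built on it by one elementary lemma. Second, we derive the consistency theorem from this lemma in three short steps, along with support preservation and graph recovery. Third, we remove the quadratic term from the original bound and show that the coefficient of the linear term cannot be lowered.

## 2 RELATED WORK

The closest work is the LDMS paper (Anonymous, 2026), which contains the only earlier proof of the theorem known to us. The model, assumptions, and target statements are taken from it. We keep its progression from functions to gradients to strengths, its definition of the modulus of continuity, and its final triangle inequality. As it does, we use the standard comparison inequality for M-estimators (van der Vaart, 1998, Ch. 5) and entrywise thresholding (Bickel & Levina, 2008).

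Without conditioning, it is classical that the $L^2$ norm of a Lipschitz function is Lipschitz in $W_2$ (Villani, 2009, Ch. 7). Vayer & Gribonval (2023, Section 3.4.1) use this fact for regression risks, and Nietert & Kuhn (2026) prove a related bound for the square root of regret in linear regression. Our Lemma 1 is the integrated form of the classical inequality. Chemseddine et al. (2025, Section 3) identify the averaged conditional distance with an optimum over couplings that fix the conditioning variable. For measurable selection of plans, see Villani (2009, Corollary 5.22).

Passing from a weaker norm to a stronger one on a compact set is an old idea (Tikhonov, 1943). We use it in the form of Ehrling's inequality (Ehrling, 1954). All these references are for attribution. Appendix B does not rely on any of them.

## 3 MODEL AND ESTIMATOR

### 3.1 Transitions and Graphs

Let $Z^-,Z^+\in\mathbb R^d$ be consecutive latent states, and let $A\in\mathbb R^q$ be the auxiliary input at the earlier time. Their denoised counterparts, in fixed aligned coordinates, are $\widetilde Z^-$ and $\widetilde Z^+$. Put

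$$W=(Z^-,A),\qquad \widetilde W=(\widetilde Z^-,A),\qquad \mathsf P=\mathrm{Law}(W),\qquad \mathsf Q=\mathrm{Law}(\widetilde W).$$

The transition model is

$$Z_i^+=f_i(W)+\eta_i,\qquad i=1,\dots,d. \tag{1}$$

A candidate edge $e$ has a target $i(e)$ and a source coordinate, and $\partial_e$ denotes differentiation in that coordinate. The sets $\mathcal I_z$ and $\mathcal I_a$ collect the edges with latent and auxiliary sources. Writing $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, define the strengths and the true graph by

$$M_e=\|\partial_e f_{i(e)}\|_{\mathsf P},\qquad G^\star=\{e\in\mathcal I_z\cup\mathcal I_a: M_e>0\}.$$

Thus $G^\star$ contains both the latent graph and the auxiliary graph. When it is nonempty, set $\gamma=\min_{e\in G^\star}M_e$.

### 3.2 Penalized Mechanism Estimation

A candidate mechanism $g$ has clean and denoised risks

$$\mathcal R_i(g)=\mathbb E\big(Z_i^+-g(W)\big)^2,\qquad \widetilde{\mathcal R}_i(g)=\mathbb E\big(\widetilde Z_i^+-g(\widetilde W)\big)^2 .$$

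The representation may be learned from $n$ training samples. Population quantities then refer to a fresh transition, conditionally on the training data and randomness, and carry a subscript $n$.

Let $\widehat{\mathcal R}_{i,n}$ be the empirical risk and $\mathcal P_{i,n}$ a possibly data-dependent penalty on a class $\mathcal H_i$. We consider any $\widehat f_{i,n}\in\mathcal H_i$ such that, for some $\varepsilon_{i,n}\ge0$,

$$\widehat{\mathcal R}_{i,n}(\widehat f_{i,n})+\mathcal P_{i,n}(\widehat f_{i,n})\le \widehat{\mathcal R}_{i,n}(g)+\mathcal P_{i,n}(g)+\varepsilon_{i,n}\qquad\text{for all } g\in\mathcal H_i. \tag{2}$$

## 4 THEORETICAL ANALYSIS

Assumptions 1–3, Theorems 1–2, and Corollary 1 are numbered as in Anonymous (2026). The assumptions are unchanged. All proofs are in Appendix B.

**Assumption 1 (Noise and moments).** *The vectors $Z^\pm,\widetilde Z^\pm,A,\eta$ are square integrable. The noise $\eta$ in (1) is centered, has independent coordinates, and is independent of $W$. Each $\nabla f_i$ belongs to $L^2(\mathsf P)$ and $L^2(\mathsf Q)$.*

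### 4.1 Conditional Distance and Stability

Let $Y,\widetilde Y$ be square-integrable random vectors of the same dimension, with conditional laws $\mu_a,\widetilde\mu_a$ given $A=a$. With $P_A=\mathrm{Law}(A)$, set

$$\mathcal W_A(Y,\widetilde Y)=\Big(\int W_2^2(\mu_a,\widetilde\mu_a)\,dP_A(a)\Big)^{1/2}. \tag{3}$$

This is finite because $|y-\widetilde y|^2\le2|y|^2+2|\widetilde y|^2$. The two measures of representation error are

$$\Delta=\mathcal W_A(Z^-,\widetilde Z^-),\qquad \mathfrak D=\mathcal W_A\big((Z^-,Z^+),(\widetilde Z^-,\widetilde Z^+)\big).$$

For each $a$, deleting the later states from a coupling cannot raise its cost. Hence $\Delta\le\mathfrak D$.

We call $h(y,a)$ *$L$-Lipschitz in $y$* if $|h(y,a)-h(y',a)|\le L|y-y'|$. This is required only for points $(y,a),(y',a)$ in a Borel set that carries both joint laws being compared.

**Lemma 1 (Conditional norm stability).** *If $h$ is Borel and $L$-Lipschitz in $y$, and $h(Y,A)\in L^2$, then*

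$$\Big|\,\|h(\widetilde Y,A)\|_{L^2}-\|h(Y,A)\|_{L^2}\Big|\le L\,\mathcal W_A(Y,\widetilde Y). \tag{4}$$

Taking $h$ to be a partial derivative controls a strength. Taking it to be a residual controls the square root of a risk.

### 4.2 Preservation of the Sparse Graph

**Assumption 2 (Lipschitz sensitivities).** *For every $i$ and $b\in\{z,a\}$, the function $f_i$ is $C^1$ and $\nabla_bf_i$ is $L_b$-Lipschitz in $z$.*

**Theorem 1 (Support preservation).** *Let Assumptions 1–2 hold, and put $\widetilde M_e=\|\partial_ef_{i(e)}\|_{\mathsf Q}$. Then $|\widetilde M_e-M_e|\le L_b\Delta$ for $e\in\mathcal I_b$. If $G^\star\ne\emptyset$, $0<\tau<\gamma$, and*

$$\max\{L_z,L_a\}\,\Delta<\min\{\tau,\gamma-\tau\},$$

*then $\{e:\widetilde M_e>\tau\}=G^\star$.*

This result evaluates the true mechanisms at denoised inputs. The main theorem treats fitted mechanisms.

### 4.3 Consistency of the Fitted Mechanisms

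**Assumption 3 (Mechanism class and estimator).** *For every $i$, we have $f_i\in\mathcal H_i$ and the following.*

*(i) The members of $\mathcal H_i$ are $C^1$ on an open rectangle $\mathcal O\subseteq\mathbb R^{d+q}$ that carries the clean and denoised input laws. On $\mathcal O$, the law $\mathsf P$ has an almost everywhere positive density. The class $\mathcal H_i$ is compact in the metric $\|g-h\|_{\mathsf P}+\|\nabla g-\nabla h\|_{\mathsf P}$.*

*(ii) For all $g\in\mathcal H_i$, the maps $g,\nabla_zg,\nabla_ag$ are Lipschitz in $z$ with respective constants $K_i,H_z,H_a$. Also, $C_i=\sup_{\mathcal H_i}\sqrt{\mathcal R_i}$ is finite.*

*(iii) The estimator satisfies (2), the oscillation $r_{i,n}=\sup_{\mathcal H_i}\mathcal P_{i,n}-\inf_{\mathcal H_i}\mathcal P_{i,n}$ is finite, and $u_{i,n}=\sup_{\mathcal H_i}|\widehat{\mathcal R}_{i,n}-\widetilde{\mathcal R}_{i,n}|\to_p0$.*

Define

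$$c_{i,n}=\sqrt{1+K_i^2}\;\mathfrak D_n,\qquad \xi_{i,n}=2u_{i,n}+r_{i,n}+\varepsilon_{i,n},\qquad E^\circ_{i,n}=\xi_{i,n}+4C_ic_{i,n}. \tag{5}$$

**Theorem 2 (Consistency).** *Let Assumptions 1 and 3 hold. There are deterministic nondecreasing functions $\Omega_i:[0,\infty)\to[0,\infty)$, with $\Omega_i(s)\to0$ as $s\downarrow0$, such that for all $i$, $n$, and $b\in\{z,a\}$,*

$$\|\widehat f_{i,n}-f_i\|_{\mathsf P}^2\le E^\circ_{i,n}, \tag{6}$$

$$\|\nabla\widehat f_{i,n}-\nabla f_i\|_{\mathsf P}\le\Omega_i\Big(\sqrt{E^\circ_{i,n}}\Big), \tag{7}$$

$$\max_{e\in\mathcal I_b}\Big|\,\|\partial_e\widehat f_{i(e),n}\|_{\mathsf Q_n}-M_e\Big|\le H_b\Delta_n+\max_i\Omega_i\Big(\sqrt{E^\circ_{i,n}}\Big). \tag{8}$$

*If $\mathfrak D_n,r_{i,n},\varepsilon_{i,n}\to_p0$ for every $i$, then all three right-hand sides tend to zero in probability, jointly with the distance $\mathfrak D_n$ between the transition laws.*

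The original theorem has $E_{i,n}=E^\circ_{i,n}+2c_{i,n}^2$ in place of $E^\circ_{i,n}$. Its inequalities follow because $\Omega_i$ is nondecreasing. Its limits follow because the added term also tends to zero in probability.

**Corollary 1 (Recovery of both graphs).** *Assume all the hypotheses of Theorem 2, including the convergence conditions. Let $G^\star\neq\emptyset$ and fix $0<\tau<\gamma$. Suppose that estimates $\widehat M_{e,n}$ satisfy*

$$\max_e\big|\widehat M_{e,n}-\|\partial_e\widehat f_{i(e),n}\|_{\mathsf Q_n}\big|\le b_{\mathrm{ev},n}$$

*with conditional probability at least $1-\delta_n$, where $b_{\mathrm{ev},n}\to_p0$ and $\delta_n\to0$. Then*

$$\mathbb P\big(\{e:\widehat M_{e,n}>\tau\}=G^\star\big)\to1.$$

*For the population strengths $\widetilde M_{e,n}$, the only convergence condition needed for this limit is $\Delta_n\to_p0$.*

The shorter argument also gives the best possible denoising coefficient.

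**Proposition 1 (Optimality of the coefficient).** *For every $\kappa<4$, there is a model satisfying Assumptions 1 and 3 in which $\|\widehat f_{i,n}-f_i\|_{\mathsf P}^2>\xi_{i,n}+\kappa C_ic_{i,n}$ with probability tending to one.*

## 5 COMPARISON OF THE PROOFS

Table 1 lists what each proof of Theorem 2 uses.

*Table 1: Ingredients of the two proofs. Appendix numbers in the middle column refer to Anonymous (2026).*

| Step | Original proof | Present proof |
|---|---|---|
| Conditioning on $A$ | Measurable selection of plans, integrated into a global coupling (B.3) | No selection and no global coupling |
| Stability | Separate coupling arguments for strengths and risks (B.4, B.6) | Lemma 1 |
| Function error | Uniform two-sided bound on risk differences, inserted twice (B.11) | One inequality between squares, (11) |
| Gradient error | Contradiction along a convergent subsequence (B.11) | An increasing open cover |
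| Denoising term | $4Cc+2c^2$ | $4Cc$ |

The main simplification is in the first two rows, where a selection theorem disappears and only Minkowski's inequality remains. The third row accounts for the improved bound. The fourth is a more direct use of the same compactness hypothesis.

## 6 LIMITATIONS AND FUTURE WORK

Like the original theorem, Theorem 2 takes $\mathfrak D_n\to_p0$ as a hypothesis. It does not show that LDMS training achieves this. The modulus $\Omega_i$ comes from compactness and supplies no explicit rate. The example behind Proposition 1 lets the representation error depend on the transition noise, as the assumptions permit. Better bounds may hold for more restricted encoders.

## AI USE STATEMENT

This paper was written by an AI model. Its proofs have not been refereed or formally verified.

## A NOTATION

The symbol $|\cdot|$ is the Euclidean norm, and $\|h\|_\mu^2=\int|h|^2\,d\mu$. For a random vector $V$, we write $\|V\|_{L^2}^2=\mathbb E|V|^2$. The full gradient is $\nabla=(\nabla_z,\nabla_a)$, and $\to_p$ means convergence in probability.

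A coupling of $\mu$ and $\widetilde\mu$ is a law $\pi$ on pairs $(y,\widetilde y)$ with these marginals. The distance $W_2(\mu,\widetilde\mu)$ is the infimum of $\|\widetilde y-y\|_\pi$ over all couplings. Definition (3) presupposes that conditional laws exist and that its integrand is measurable. We use nothing else about Wasserstein distances.

## B PROOFS AND SUPPLEMENTARY ANALYSIS

Sections B.1 and B.3 together form the complete proof of the main theorem.

### B.1 Proof of Lemma 1

*Proof.* Put $N(a)=\|h(\cdot,a)\|_{\mu_a}$ and $\widetilde N(a)=\|h(\cdot,a)\|_{\widetilde\mu_a}$. For $P_A$-almost every $a$ and every coupling $\pi$ of $\mu_a$ and $\widetilde\mu_a$,

$$|h(\widetilde y,a)|\le|h(y,a)|+L|\widetilde y-y|\qquad\pi\text{-almost surely}.$$

Minkowski's inequality in $L^2(\pi)$ gives $\widetilde N(a)\le N(a)+L\|\widetilde y-y\|_\pi$. Only the last term depends on $\pi$, so

$$\widetilde N(a)\le N(a)+L\,W_2(\mu_a,\widetilde\mu_a). \tag{9}$$

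Minkowski's inequality in $L^2(P_A)$ and the tower property now give

$$\|h(\widetilde Y,A)\|_{L^2}\le\|h(Y,A)\|_{L^2}+L\,\mathcal W_A(Y,\widetilde Y)<\infty .$$

Exchanging $Y$ and $\widetilde Y$ proves (4). □

### B.2 Proof of Theorem 1

*Proof.* Lemma 1 with $h=\partial_ef_{i(e)}$ gives $|\widetilde M_e-M_e|\le L_b\Delta$. Every $M_e$ is either zero or at least $\gamma$, so it lies at distance at least $\min\{\tau,\gamma-\tau\}$ from $\tau$. Hence, for any numbers $m_e$,

$$\max_e|m_e-M_e|<\min\{\tau,\gamma-\tau\}\quad\Longrightarrow\quad\{e:m_e>\tau\}=G^\star. \tag{10}$$

Take $m_e=\widetilde M_e$. □

### B.3 Proof of Theorem 2

*Proof.* Condition on the training data and randomness, and drop the indices $i,n$.

**Functions.** Let $x,\sigma$ be the square roots of $\mathcal R(\widehat f),\mathcal R(f)$, and define $\widetilde x,\widetilde\sigma$ likewise from $\widetilde{\mathcal R}$. For $g\in\mathcal H$, the residual $z_i^+-g(z^-,a)$ is $\sqrt{1+K^2}$-Lipschitz in $(z^-,z^+)$ by Cauchy–Schwarz. Lemma 1 therefore gives

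$$-c\le x-c\le\widetilde x,\qquad\widetilde\sigma\le\sigma+c.$$

Taking $g=f$ in (2) gives $\widehat{\mathcal R}(\widehat f)\le\widehat{\mathcal R}(f)+r+\varepsilon$, and hence $\widetilde x^2\le\widetilde\sigma^2+\xi$. Thus

$$(x-c)^2\le\max\{c^2,\widetilde x^2\}\le(\sigma+c)^2+\xi. \tag{11}$$

Since $\eta_i$ is centered and independent of $W$, we have $x^2=\sigma^2+\|\widehat f-f\|_{\mathsf P}^2$. Expanding (11) cancels $c^2$ and leaves

$$\|\widehat f-f\|_{\mathsf P}^2\le\xi+2c(x+\sigma)\le\xi+4Cc,$$

which is (6).

**Gradients.** Define the deterministic nondecreasing function

$$\Omega(s)=\sup\big\{\|\nabla g-\nabla f\|_{\mathsf P}:g\in\mathcal H,\ \|g-f\|_{\mathsf P}\le s\big\}.$$

Then (6) implies (7). For $t>0$, consider the increasing open sets

$$U_k=\big\{g\in\mathcal H:\|\nabla g-\nabla f\|_{\mathsf P}<t+k\|g-f\|_{\mathsf P}\big\},\qquad k=1,2,\dots$$

They cover $\mathcal H$. Indeed, $f\in U_1$, and any other $g$ differs from $f$ on a nonempty open subset of $\mathcal O$, so $\|g-f\|_{\mathsf P}>0$. By compactness, $U_k=\mathcal H$ for some $k$, and then $\Omega(s)\le t+ks$ for all $s$. Hence $\Omega$ is finite, and $\Omega(s)\to0$ as $s\downarrow0$ because $t$ was arbitrary.

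**Strengths.** Let $e\in\mathcal I_b$ have target $i$. The function $\partial_e\widehat f$ is $H_b$-Lipschitz in $z$, and it lies in $L^2(\mathsf P)$ by (7) and Assumption 1. Lemma 1 and the triangle inequality give

$$\big|\,\|\partial_e\widehat f\|_{\mathsf Q}-M_e\big|\le H_b\Delta+\|\partial_e\widehat f-\partial_ef\|_{\mathsf P}\le H_b\Delta+\Omega\big(\sqrt{E^\circ}\big).$$

This proves (8).

Under the convergence conditions, $E^\circ_{i,n}\to_p0$ and $\Delta_n\le\mathfrak D_n\to_p0$. The finitely many $\Omega_i$ are deterministic and tend to zero at the origin, so all the bounds tend to zero in probability. □

### B.4 Proof of Corollary 1

*Proof.* Outside an event of probability at most $\delta_n$, the error $\max_e|\widehat M_{e,n}-M_e|$ is at most $b_{\mathrm{ev},n}$ plus the larger of the two bounds in (8). It therefore tends to zero in probability, and (10) applies with probability tending to one.

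For the last claim, $f_i\in\mathcal H_i$ gives Assumption 2 with $L_b=H_b$. If $\Delta_n\to_p0$, the condition of Theorem 1 holds with probability tending to one. □

### B.5 Proof of Proposition 1

*Proof.* Take $d=q=1$, with parameters $K,s>0$ and $\theta>1$. Let $Z^-\sim\mathcal N(0,s^2)$ and $A,\eta\sim\mathcal N(0,1)$ be independent. Set

$$f(z,a)=Kz,\qquad\mathcal H=\{f,-f\},\qquad\widetilde Z^-=Z^--\theta Ks^2\eta,\qquad\widetilde Z^+=Z^+.$$

Let $\widehat f_n$ minimize the unpenalized mean squared error over $n$ independent denoised transitions. The class is finite, its gradients are constant, and $\xi_n=2u_n\to_p0$ by the law of large numbers. Assumptions 1 and 3 thus hold with $\mathcal O=\mathbb R^2$.

We have

$$\widetilde{\mathcal R}(-f)-\widetilde{\mathcal R}(f)=4K\,\mathbb E[Z^+\widetilde Z^-]=4K^2s^2(1-\theta)<0.$$

With probability tending to one, therefore, $\widehat f_n=-f$ and $\|\widehat f_n-f\|_{\mathsf P}^2=4K^2s^2$.

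On the other hand, $C^2=1+4K^2s^2$. The given joint law of the clean and denoised states is a coupling for every $a$, so $\mathfrak D\le\theta Ks^2$. Hence

$$Cc\le K^2s^2\cdot\theta\sqrt{1+K^{-2}}\sqrt{1+4K^2s^2}.$$

With $s=K^{-2}$ and $\theta=1+K^{-1}$, the factor multiplying $K^2s^2$ tends to one as $K\to\infty$. Given $\kappa<4$, fix $K$ so large that $\kappa Cc<4K^2s^2$. Since $\xi_n\to_p0$, the claim follows. □
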